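\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcounter{head}
\def\head#1{\vskip\baselineskip\noindent\refstepcounter{head}%
\textbf{\large\arabic{head}. #1:~}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\F{{\cal F}}
\def\T{{\cal T}}
\def\diam{\operatorname{diam}}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\bf Products of Random Warps:\\
the Tearing Transition and a Matrix KPZ Formula}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\it
We compose independent infinitesimal Gaussian warps of $\R^d$, $d\ge2$, one for each length scale below unity. The displacement fields are smooth and isotropic, with finite range and independent components. The Jacobian at each resolution is then an infinite product of random matrices, with variance $\gamma^2$ per logarithmic scale. We prove that the composition converges to a homeomorphism if and only if $\gamma\le1/(\sqrt{d-1}+\sqrt{d/2})$. For larger $\gamma$ it tears space on a dense set of positive dimension. Whenever the homeomorphism exists, we find its exact H\"older exponent and the Hausdorff dimension of the image of any fixed Borel set. The dimension obeys a non-commutative version of the KPZ formula, with a corner at each of the integers $1,\ldots,d-1$.
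\end{abstract}

\head{Introduction}\label{sIntro}
Products of random matrices arise whenever random maps are composed. Jackson, Lautrup, Johansen and Nielsen \cite{JLJN} studied the limiting distribution ${\cal P}(Y,\tau)$ of
\begin{align}\label{eProduct}
Y=\Big(1+\sqrt{\tau/N}\,X_1\Big)\cdots\Big(1+\sqrt{\tau/N}\,X_N\Big),
\end{align}
where the $d\times d$ matrices $X_n$ have independent entries of mean zero and variance one. Their aim, pursued in \cite{NJJLH}, was an uncommitted prior for the warping of images. The distribution $\cal P$, however, describes the Jacobian of a warp at a single point. A random map with this Jacobian at every point is obtained by composing displacement fields of a fixed correlation length, as in the theory of isotropic Brownian flows \cite{LJ,BH}. Such a map is smooth below that length, and so is committed to a smallest scale. In this paper we determine exactly when the smallest scale can be removed, and we describe the resulting warp.

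Let $d\ge2$ and $\gamma>0$. Let $b$ be a smooth, radial, positive definite function on $\R^d$ which vanishes for $|x|\ge\ell$ and satisfies $\partial_i\partial_jb(0)=-\delta_{ij}$. Let $V_1,V_2,\ldots$ be independent centered Gaussian vector fields whose components are independent and have covariance $b(x-y)$. The warp of resolution $e^{-t}$ is
\begin{align}\label{eWarp}
W_t=\lim_{N\to\infty}f_1\circ\cdots\circ f_N,\qquad
f_n(x)=x+\gamma\sqrt{t/N}\,e^{-nt/N}\,V_n(e^{nt/N}x).
\end{align}
We take as its definition the stochastic equation of section \ref{sFlow}, of which \eqref{eWarp} is the Euler scheme. It is a diffeomorphism, and at every point its Jacobian has the distribution ${\cal P}(Y,\gamma^2t)$. The inverse maps $\phi_t=W_t^{-1}$ are easily shown to converge as $t\to\infty$ to a continuous surjection $\phi$. The question is whether $\phi$ is injective. We call
\[
\T=\{y:\ \phi^{-1}(y)\text{ contains more than one point}\}
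\]
the set of \emph{tears}, and put
\begin{align}\label{eConstants}
\lambda=\frac{d-2}2\gamma^2,\quad
h=1-\lambda-\sqrt{2d}\,\gamma,\quad
I=\frac{(1-\lambda)_+^2}{2\gamma^2},\quad
\gamma_c=\frac1{\sqrt{d-1}+\sqrt{d/2}}.
\end{align}
The three conditions $\gamma\le\gamma_c$, $h\ge0$ and $I\ge d$ are equivalent. Throughout, $\dim$ denotes Hausdorff dimension.

\begin{theorem}\label{t1}
The following statements hold almost surely.

(a) If $\gamma\le\gamma_c$, then $W_t$ converges locally uniformly to a homeomorphism $W=\phi^{-1}$ of $\R^d$. On every ball, $W$ is H\"older continuous with every exponent in $(0,h)$ and with no exponent greater than $h$.

(b) If $\gamma>\gamma_c$, then $\dim(\T\cap B)\ge d-I>0$ for every ball $B$, and no sequence $W_{t_n}$ with $t_n\to\infty$ converges uniformly on $B$. If in addition $\gamma^2<2/(3d-4)$, then $\dim(\T\cap B)=d-I$.
\end{theorem}

\begin{theorem}\label{t2}
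Let $\gamma\le\gamma_c$, and let $\{q\}$ denote the fractional part of $q$. The function
\begin{align}\label{eS}
S(q)=q-\frac{\gamma^2}2\,q(d-q)+\gamma^2\{q\}\big(1-\{q\}\big)
\end{align}
is an increasing bijection of $[0,d]$. For every non-random Borel set $A\subset\R^d$, almost surely,
\[
\dim A=S\big(\dim W(A)\big).
\]
\end{theorem}

None of these quantities depends on $b$. In the plane $\gamma_c=1/2$. At this value $W$ is a homeomorphism which satisfies no H\"older condition on any disc, and it maps a given straight line to a curve of dimension $6-2\sqrt6$. Theorem \ref{t1} also extends to smooth isotropic fields of finite range with dependent components, provided their top Lyapunov exponent is non-negative. This includes volume preserving warps (see the end of section \ref{sTear}).

The commutative counterpart of $W$ is the primitive of Kahane's multiplicative chaos \cite{Ka} on the line. Setting $d=1$ in \eqref{eConstants} and \eqref{eS} gives Kahane's critical value $\sqrt2$ and the Knizhnik--Polyakov--Zamolodchikov (KPZ) relation \cite{BS,DS,RV}. In higher dimensions the chaos is a measure, and does not by itself determine a map. Maps have been derived from it by optimal transport \cite{RV2}, as measurable changes of variable, and in the plane by conformal welding \cite{AJKS}. A chaos of symmetric matrices was constructed in its square integrable range in \cite{CRV}. Matrix Brownian motion indexed by scale also appears in a critical drift-diffusion problem \cite{MOW}. We know of no earlier invertibility threshold or dimension formula for a cascade of maps such as \eqref{eWarp} in dimension $d\ge2$.

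Several of our tools are borrowed. The one-point computations go back to \cite{LJ,BH,Ne}. The singular value function comes from the covering argument of Douady and Oesterl\'e \cite{DO} and from Falconer's energy estimate \cite{Fa}. Random displacements were used to obtain such estimates for self-affine sets in \cite{JPS}, and random Frostman measures were used for the KPZ formula in \cite{BS,RV}. The new difficulty is that the factors in \eqref{eWarp} are nonlinear and need not contract, and that each of them moves the point at which all coarser factors are evaluated.

In section \ref{sFlow} we construct $W_t$ and $\phi$, and in section \ref{sAverages} we compute the necessary averages over the Jacobian. Sections \ref{sHomeo} and \ref{sTear} prove Theorem \ref{t1}, and section \ref{sDim} proves Theorem \ref{t2}. Two estimates used there are derived in the Appendix.

\head{The flow equation}\label{sFlow}
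Let $V(x,t)$ be the centered Gaussian vector field with
\[
\E\,V_i(x,t)V_j(y,s)=\delta_{ij}\,b(x-y)\min(t,s).
\]
For $s\le t$ let $\phi_{s,t}$ solve the It\^o equation
\[
d\phi_{s,t}(x)=-\gamma e^{-t}\,V\big(e^t\phi_{s,t}(x),dt\big),\qquad\phi_{s,s}(x)=x,
\]
and put $W_{s,t}=\phi_{s,t}^{-1}$, $\phi_t=\phi_{0,t}$ and $W_t=W_{0,t}$.

We use the following standard facts \cite[Ch.~4]{Ku}. The solution is a flow of smooth diffeomorphisms, and $\phi_{s,t}$ depends only on the increments of $V$ during $[s,t]$. The suprema of the flow and of its derivatives over bounded sets of space and time have moments of all orders. The inverse flow solves the backward It\^o equation with the opposite sign, the correction term being proportional to $\nabla b(0)=0$. In particular $W_{r,t}=W_{r,s}\circ W_{s,t}$, with independent factors.

For fixed $t$ the rescaled maps
\begin{align}\label{eRescale}
\Phi_u(z)=e^{t-u}\,W_{t-u,t}(e^{-t}z),\qquad0\le u\le t,
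\end{align}
therefore obey
\begin{align}\label{eOU}
d\Phi_u=-\Phi_u\,du+\gamma V(\Phi_u,du),\qquad\Phi_0(z)=z,
\end{align}
where $V$ now denotes the time-reversed field, which has the same law. This is an isotropic Ornstein--Uhlenbeck flow \cite{BD}, and $W_t(y)=\Phi_t(e^ty)$. For every point $z$ and rotation $O$,
\begin{align}\label{eSym}
(u,v)\mapsto O^{-1}\big(\Phi_u(z+Ov)-e^{-u}z\big)\quad\text{has the law of }\Phi.
\end{align}
Moreover $\Phi_u(z)-e^{-u}z$ is a centered Gaussian vector with variance bounded in $u$.

We next let $t\to\infty$ in $\phi_t$. The variables
\[
\Delta_n=\sup_{n\le t\le n+1}\ \sup_x\ \frac{e^n|\phi_{n,t}(x)-x|}{(1+e^n|x|)^{1/2}},\qquad n=0,1,\ldots,
\]
have a common law, by scaling. They have moments of every order $p>2d$, as one sees by summing over unit cubes and using the stationarity of $\phi_t(x)-x$. Hence $\Delta=\sum_ne^{-n/2}\Delta_n$ has all moments. Put $a_n=(1+|\phi_n(x)|)^{1/2}$. For $n\le t\le n+1$ we have $|\phi_t(x)-\phi_n(x)|\le e^{-n/2}\Delta_na_n$, and so $a_{n+1}\le a_n+e^{-n/2}\Delta_n$. It follows that $\phi_t$ converges locally uniformly to a continuous map $\phi$, and that $|\phi_t(x)-x|\le\Delta(a_0+\Delta)$. The last bound gives
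\begin{align}\label{eProper}
|x|\le2|\phi_t(x)|+1+3\Delta^2\qquad(0\le t\le\infty).
\end{align}
Thus $\phi$ is proper, and the $W_t$ are uniformly bounded on bounded sets. Furthermore,
\begin{align}\label{eLimitPoint}
\text{if $t_n\to\infty$ and $y_n\to y$, every limit point of $W_{t_n}(y_n)$ lies in $\phi^{-1}(y)$.}
\end{align}
In particular $\phi$ is onto. If $\T$ is empty, then $\phi$ is a proper continuous bijection, hence a homeomorphism, and \eqref{eLimitPoint} shows that $W_t\to W=\phi^{-1}$ locally uniformly. Conversely, suppose that $W_{t_n}\to\widetilde W$ uniformly on an open ball containing $y$. Every $x\in\phi^{-1}(y)$ satisfies $x=W_{t_n}(\phi_{t_n}(x))\to\widetilde W(y)$, so $y\notin\T$.

In the same way $\phi=\phi_{t,\infty}\circ\phi_t$, where $e^t\phi_{t,\infty}(e^{-t}\,\cdot\,)$ is a copy of $\phi$ independent of $\phi_t$. This scale invariance has three consequences. First, by \eqref{eProper} and stationarity, for each $y$ and $t$,
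\begin{align}\label{eR}
\phi^{-1}\big(B(y,e^{-t})\big)\subset W_t\big(B(y,Re^{-t})\big),
\end{align}
where $R$ is independent of the increments of $V$ during $[0,t]$ and has the law of $3+3\Delta^2$. Second, a union bound and the Borel--Cantelli lemma show that for each ball $B$ and each $\eps,T>0$, almost surely,
\begin{align}\label{eFine}
\sup_{x\in B}|\phi_{nT,\infty}(x)-x|\le e^{-(1-\eps)nT}\quad\text{for all large }n.
\end{align}
Third, since $\phi_t$ is a diffeomorphism, replacing $\phi$ by $\phi_{t,\infty}$ changes neither $\T$, nor the H\"older class of $W$ on a ball, nor $\dim W(A)$. Statements about these objects therefore obey Kolmogorov's zero-one law.

\head{Averages}\label{sAverages}
Differentiation of \eqref{eOU} shows that $Y_u=e^uD\Phi_u(0)$ satisfies
\[
dY=\gamma\,dX\,Y,\qquad dX=DV(\Phi_u(0),du).
\]
By L\'evy's theorem the entries of $X$ are independent standard Brownian motions. Since reversing the order of the factors in \eqref{eProduct} does not affect its law, $DW_t(0)=Y_t$ has the distribution ${\cal P}(Y,\gamma^2t)$. For a fixed vector $v\ne0$, It\^o's formula gives
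\begin{align}
d\log|Yv|&=\gamma\,n\cdot dX\,n+\lambda\,du,\label{eTop}\\
d\log|Y^{-\top}v|&=-\gamma\,n'\cdot dX\,n'+\tfrac d2\gamma^2\,du,\label{eBottom}
\end{align}
where $n$ and $n'$ are the unit vectors along $Yv$ and $Y^{-\top}v$. In \eqref{eBottom} we have used $dY^{-\top}=(-\gamma\,dX^\top+\gamma^2du)Y^{-\top}$. In particular, for every $z$ and every unit vector $v$,
\begin{align}\label{eGauss}
\log|D\Phi_u(z)v|\text{ is Gaussian with mean $-(1-\lambda)u$ and variance $\gamma^2u$.}
\end{align}

A matrix $L$ of positive determinant factors uniquely as $L=OU$, where $O$ is a rotation and $U$ is upper triangular with positive diagonal $r_1,\ldots,r_d$. Let $\alpha_1\ge\cdots\ge\alpha_d$ be the singular values of $L$. For $0\le q\le d$ let $(\theta_1,\ldots,\theta_d)=(1,\ldots,1,\{q\},0,\ldots,0)$, with sum $q$, and define
\[
\omega_q(L)=\prod_i\alpha_i^{\theta_i},\qquad\psi_q(L)=\prod_ir_i^{\theta_i}.
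\]
The function $\psi_q$ is multiplicative on upper triangular matrices. We also have
\begin{align}\label{eCompare}
\psi_q(L)\le\omega_q(L)\le C\int_{SO(d)}\psi_q(LO)\,dO.
\end{align}
The first inequality holds because $r_1\cdots r_k=|Le_1\wedge\cdots\wedge Le_k|\le\alpha_1\cdots\alpha_k$. For the second we may take $L=\operatorname{diag}(\alpha_i)$. Then $|LOe_1\wedge\cdots\wedge LOe_k|$ is at least $\alpha_1\cdots\alpha_k$ times the modulus of the $k$th leading minor of $O$.

For $L=Y_u$, It\^o's formula applied to the Gram determinant of the first $k$ columns gives
\[
d\log(r_1\cdots r_k)=\gamma\sum_{i\le k}(O^{-1}dX\,O)_{ii}+\tfrac12\gamma^2k(d-k-1)\,du.
\]
Thus $\log r_i=\gamma\beta_i(u)+\gamma^2(d/2-i)u$, where the $\beta_i=\int(O^{-1}dX\,O)_{ii}$ are independent standard Brownian motions. Since
\[
\sum_i\Big[\theta_i\Big(\frac d2-i\Big)+\frac{\theta_i^2}2\Big]=\frac12q(d-q)-\{q\}(1-\{q\}),
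\]
we obtain the mean one martingale
\begin{align}\label{eMart}
e^{S(q)u}\,\psi_q(D\Phi_u(0))=\exp\sum_i\Big(\gamma\theta_i\beta_i(u)-\tfrac12\gamma^2\theta_i^2u\Big).
\end{align}
The law of $Y_u$ is invariant under conjugation by rotations, so \eqref{eCompare} yields
\begin{align}\label{eOmega}
\E\,\omega_q(D\Phi_u(z))\le Ce^{-S(q)u},
\end{align}
with $C$ independent of $u$.

Finally, $\gamma_c^{-2}=3d/2-1+\sqrt{2d(d-1)}$, and therefore
\begin{align}\label{eBunch}
\tfrac32\,d\,\gamma^2<1\qquad\text{if }\gamma\le\gamma_c.
\end{align}
The function $S$ is continuous, $S(0)=0$, $S(d)=d$, and $S'\ge1-\gamma^2d/2$ between the integers. This proves the first assertion of Theorem \ref{t2}.

\head{The case $\gamma\le\gamma_c$}\label{sHomeo}
The factor $t^{-1/2}$ in the following estimate is what decides the critical case.

\begin{lemma}\label{lDiam}
Suppose that $p_*=(1-\lambda)/\gamma^2>d-1$. For every $\delta>0$ there is a constant $C_\delta$ such that, for all $y$ and all $t>0$,
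\[
\Prob\big(\diam\phi^{-1}(B(y,e^{-t}))\ge\delta\big)\le C_\delta\,t^{-1/2}e^{-It}.
\]
\end{lemma}

\emph{Proof.} Fix $p\in(d-1,p_*)$. We condition on $R$ in \eqref{eR}. By \eqref{eSym} we must then estimate the diameter of $\Phi_t(B(0,R))$. Since $\Phi_t$ is a homeomorphism, this is also the diameter of the image of the boundary sphere. Put $N(z)=\max_i|D\Phi_t(z)e_i|$, and let brackets denote the mean over that sphere. Morrey's inequality in dimension $d-1$ gives
\[
\diam\Phi_t(B(0,R))\le C_0R\,\langle N^p\rangle^{1/p}.
\]
Let $\eps=\delta/(2C_0R)$. If the diameter is at least $\delta$, then
\[
\big\langle(N/\eps)^p\,1_{N\ge\eps}\big\rangle\ge2^p-1\ge1.
\]
By \eqref{eGauss}, the density of $\log|D\Phi_t(z)e_i|$ at $x$ is at most $(2\pi\gamma^2t)^{-1/2}e^{-It-p_*x}$. Markov's inequality therefore bounds the conditional probability by
\[
\frac{d\,e^{-It}}{\sqrt{2\pi\gamma^2t}}\int_{\log\eps}^\infty\eps^{-p}e^{(p-p_*)x}\,dx
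=C\,t^{-1/2}e^{-It}\,(R/\delta)^{p_*}.
\]
It remains to average over $R$, which has all moments. \qed

Let $\T_\delta=\{y:\diam\phi^{-1}(y)\ge\delta\}$. These sets are closed and their union is $\T$. Cover a ball $B$ by $Ce^{dt}$ balls of radius $e^{-t}$. Under the hypothesis of the lemma, the expected number of them that meet $\T_\delta$ is at most $Ct^{-1/2}e^{(d-I)t}$.

If $\gamma\le\gamma_c$, then $I\ge d$ and $0<1-\lambda\le1$. Hence $p_*=2I/(1-\lambda)\ge2d$, and the lemma applies. The expected number tends to zero, so $\T$ is almost surely empty. By section \ref{sFlow}, $W_t$ converges to a homeomorphism.

If $\gamma_c^2<\gamma^2<2/(3d-4)$, then again $p_*>d-1$. Fatou's lemma shows that $\T_\delta\cap B$ has zero Hausdorff measure in dimension $d-I$. This gives the upper bound in Theorem \ref{t1}(b).

Now let $\gamma<\gamma_c$, $p=\sqrt{2d}/\gamma>1$ and $\zeta=p(1-\lambda)-\gamma^2p^2/2$. Integrating along a segment and using \eqref{eGauss} and Jensen's inequality, we find
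\[
\E|W_r(x')-W_r(y')|^p\le e^{(p-\zeta)r}|x'-y'|^p
\]
for any fixed $x',y'$. Let $|x-y|=e^{-r}\le1$ and $t\ge r$, and take $x'=W_{r,t}(x)$, $y'=W_{r,t}(y)$. These points are independent of $W_r$. They differ from $x$ and $y$ by Gaussian vectors of variance $O(e^{-2r})$. Hence
\[
\E|W_t(x)-W_t(y)|^p\le C|x-y|^\zeta,
\]
and the same holds for $W$ by Fatou's lemma. Kolmogorov's criterion gives local H\"older continuity with every exponent below $(\zeta-d)/p=h$. That $h$ cannot be improved is shown in the next section.

\head{The case $\gamma>\gamma_c$}\label{sTear}
We first describe a way of selecting exceptional points. It is valid for every $\gamma$ and will be used again in section \ref{sDim}.

\emph{Blocks.} Fix $T\ge1$ and $K\ge1$. By \emph{block} $j$ we mean the flow $(\Phi_u)_{u\le T}$ given by \eqref{eRescale} with $t=jT$, and we write $F_j$ for its final map. The blocks are independent and identically distributed. For a given $n$, define the orbit of $y$ by
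\[
z_n(y)=e^{nT}y,\qquad z_{j-1}(y)=F_j(z_j(y)),
\]
so that $z_0(y)=W_{nT}(y)$. The point $z_j(y)$ is measurable with respect to the $\sigma$-field $\F_j$ generated by blocks $j+1,\ldots,n$.

Call a block \emph{tame at $z$} if $|\Phi_u(z')-e^{-u}z'|\le K$ whenever $|z'-z|\le1$ and $u\le T$. The probability of this does not depend on $z$, and tends to one as $K\to\infty$. Call an event \emph{local at $z$} if it implies tameness at $z$ and is determined by the trajectories starting in $|z'-z|\le1$.

Events local at $z$ and at $\tilde z$ are independent if
\begin{align}\label{eFar}
e^{-T}|z-\tilde z|>2K+4+\ell.
\end{align}
To see this, let $\chi$ be smooth, equal to one on $B(0,K+3/2)$ and supported in $B(0,K+2)$. By pathwise uniqueness, an event local at $z$ is almost surely unchanged when $V(x,du)$ in \eqref{eOU} is replaced by $\chi(x-e^{-u}z)V(x,du)$. Under \eqref{eFar}, the Gaussian fields obtained in this way from $z$ and $\tilde z$ are uncorrelated.

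\emph{Tests.} Suppose that for each $y$ the blocks are tested in the order $j=n,\ldots,1$, measurably in $y$. We require that, given $\F_j$ and provided the previous blocks have passed, the passing of block $j$ is an event local at $z_j(y)$. We also require that its conditional probability is a number $w_j\ge e^{-\kappa T}$, which may depend on $n$ but is non-random and independent of $y$. Put
\[
Z_n(y)=\frac{1_{\{\text{all $n$ blocks pass for }y\}}}{w_1\cdots w_n},\qquad\text{so that}\quad\E Z_n(y)=1.
\]
If blocks $j+1,\ldots,n$ pass for $y$, tameness gives
\begin{align}\label{eOrbit}
|z_j(y)-e^{jT}y|\le K/(1-e^{-T})\le2K.
\end{align}
For $x\ne y$ let $m=m(x,y)$ be the least non-negative integer with
\[
e^{mT}|x-y|>6K+4+\ell.
\]
On a bounded set, $e^{mT}\le C/|x-y|$. By \eqref{eFar} and \eqref{eOrbit}, the tests for $x$ and $y$ are conditionally independent in every block $j>m$, as long as all previous blocks have passed for both. Discarding the tests for $y$ in the remaining blocks, we obtain
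\begin{align}\label{eSecond}
\E\,Z_n(x)Z_n(y)\le e^{\kappa mT}\le C|x-y|^{-\kappa},
\end{align}
uniformly in $n$.

\begin{lemma}\label{lSelect}
Let $\nu$ be a compactly supported probability measure such that $\iint|x-y|^{-\kappa}d\nu\,d\nu<\infty$, and let $\mu_n=Z_n\nu$. Let $J_n\ge0$ be random variables with bounded means. With positive probability there is a subsequence along which $J_n$ is bounded and $\mu_n$ converges weakly to a non-zero measure.
\end{lemma}

\emph{Proof.} The mass of $\mu_n$ has mean one and, by \eqref{eSecond}, a bounded second moment. The Paley--Zygmund and Markov inequalities give constants $c,M>0$ such that, for each $n$, with probability at least $c$ the mass lies in $[1/2,M]$ and $J_n\le M$. With probability at least $c$ this happens for infinitely many $n$. Weak compactness completes the proof. \qed

\emph{Stretched pairs.} Let $a\ge0$ and $a>h$. Then
\[
I(a)=\frac{(1-\lambda-a)_+^2}{2\gamma^2}<d,
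\]
and we fix $\kappa\in(I(a),d)$. By \eqref{eGauss} we can choose $T$ so large that
\[
\Prob\big(|D\Phi_T(0)e_1|>e^{-aT}\big)\ge3e^{-\kappa T}.
\]
By Fatou's lemma there is then a $\delta\in(0,1]$ such that
\[
\Prob\big(|\Phi_T(\delta'e_1)-\Phi_T(0)|\ge e^{-aT}\delta'\big)\ge2e^{-\kappa T}\qquad\text{for all }0<\delta'\le\delta.
\]
Finally choose $K$ so that tameness fails with probability at most $e^{-\kappa T}$.

Put $\delta_j=\delta e^{-a(n-j)T}$. Let $c_n$ be the segment from $z_n$ to $z_n+\delta e_1$, and let $c_{j-1}=F_j(c_j)$, a curve starting at $z_{j-1}$. If the previous blocks have passed, let $z_j'$ be the first point of $c_j$ at distance $\delta_j$ from $z_j$. Block $j$ passes if it is tame at $z_j$ and
\[
|F_j(z_j')-F_j(z_j)|\ge\delta_{j-1}.
\]
Passing guarantees that $z_{j-1}'$ exists. By \eqref{eSym} these tests meet our requirements. If $Z_n(y)>0$, there is a point $y'$ with
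\begin{align}\label{ePair}
|y'-y|\le e^{-nT},\qquad|W_{nT}(y')-W_{nT}(y)|=\delta e^{-anT}.
\end{align}

Let $\nu$ be the uniform distribution on a closed ball $B$, and let $0<\sigma<d-\kappa$. By \eqref{eSecond}, the energies $J_n=\iint|x-y|^{-\sigma}d\mu_n\,d\mu_n$ have bounded means. With positive probability, Lemma \ref{lSelect} provides a subsequential limit $\mu\ne0$, and $\mu$ has finite $\sigma$-energy by lower semicontinuity. Every $y$ in its support is a limit, along the subsequence, of points $y_n\in B$ with $Z_n(y_n)>0$.

\emph{Tears.} If $\gamma>\gamma_c$, then $h<0$ and we may take $a=0$. By \eqref{ePair} and \eqref{eLimitPoint}, the fiber $\phi^{-1}(y)$ contains two points at distance $\delta$ for every $y$ in the support of $\mu$. A set which carries a non-zero measure of finite $\sigma$-energy has dimension at least $\sigma$ \cite[Ch.~8]{Ma}. So $\dim(\T\cap B)\ge\sigma$ with positive probability, and hence almost surely. Let $\kappa\downarrow I$ and $\sigma\uparrow d-I$, and let $B$ run through the rational balls. Together with sections \ref{sFlow} and \ref{sHomeo}, this proves Theorem \ref{t1}(b).

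\emph{The H\"older exponent.} If $\gamma\le\gamma_c$, take any $a>h$ and $\eps\in(0,1)$. We have $W_{nT}=W\circ\phi_{nT,\infty}$. By \eqref{ePair} and \eqref{eFine}, the following holds with positive probability for infinitely many $n$: two points of the doubled ball $2B$, at distance at most $3e^{-(1-\eps)nT}$, have images under $W$ at distance $\delta e^{-anT}$. Then $W$ is not H\"older continuous on $2B$ with any exponent above $a/(1-\eps)$. By the zero-one law this is almost sure. Letting $a\downarrow h$ and $\eps\downarrow0$ completes the proof of Theorem \ref{t1}.

\emph{Other isotropic fields.} Replace $\delta_{ij}b$ by any smooth, compactly supported covariance matrix $b_{ij}$ such that $b(Ox)=Ob(x)O^\top$ for all orthogonal $O$. Normalize it by $\partial_1^2b_{11}(0)=-1$. Its first derivatives vanish at the origin, so section \ref{sFlow} is unchanged. It\^o's formula again gives \eqref{eGauss}, now with
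\[
\lambda=\tfrac12\gamma^2\big(-(d-1)\,\partial_2^2b_{11}(0)-1\big).
\]
Beyond section \ref{sFlow}, the proof of Theorem \ref{t1} used only \eqref{eGauss}, the finite range, and $\lambda\ge0$. The theorem therefore holds for every such field with $\lambda\ge0$, if $\gamma\le\gamma_c$ is read as $h\ge0$ and $\gamma^2<2/(3d-4)$ is read as $1-\lambda>(d-1)\gamma^2$. For divergence free fields $\lambda=\gamma^2d/2$ \cite{BH}. In that case the limit is a volume preserving homeomorphism exactly when $\gamma\le(2-\sqrt2)/\sqrt d$.

\head{The dimension formula}\label{sDim}
We return to independent components and assume $\gamma\le\gamma_c$. Fix a non-integer $q\in(0,d)$. Since $S$ is an increasing bijection, it suffices to prove that almost surely $\dim W(A)\le q$ if $\dim A<S(q)$, and $\dim W(A)\ge q$ if $\dim A>S(q)$.

\emph{Upper bound.} Let $\dim A<\sigma<S(q)$ and $k=\lfloor q\rfloor$. The \emph{cost} of a family of balls is the sum of the $q$th powers of their radii. We construct a cover of $\Phi_T(B(z,\rho))$, for $\rho\le\rho_0\le1$, by balls of radius at most $\rho$. Let $L=D\Phi_T(z)$ have singular values $\alpha_i$, and put
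\[
\alpha=\min(1,\alpha_{k+1}),\qquad N=1+\sup_{B(z,1)}\big(\|D\Phi_T\|+\|D^2\Phi_T\|\big).
\]
If $N\rho\le\alpha$, Taylor's formula places the image in a box with half-sides $(\alpha_i+\alpha)\rho$. A grid of balls of radius $\alpha\rho$ covers this box at a cost of at most
\[
C\rho^q\alpha^q\prod_i\max(1,\alpha_i/\alpha).
\]
This equals $C\rho^q\omega_q(L)$ if $\alpha_{k+1}\le1$. Otherwise it equals $C\rho^q\omega_i(L)$ for some integer $i>q$. If $N\rho>\alpha$, we simply cover $B(\Phi_T(z),N\rho)$ by $CN^d$ balls of radius $\rho$. By \eqref{eOmega} and the monotonicity of $S$, the expected cost is at most
\[
C\rho^q\Big(e^{-S(q)T}+\E\big[N^d\,1_{N\rho_0>\alpha}\big]\Big),
\]
with $C$ independent of $T$. Choosing first $T$ large and then $\rho_0$ small, we make this at most $e^{-\sigma T}\rho^q$.

By \eqref{eR}, the set $W(B(y,e^{-nT}))$ is contained in $F_1\circ\cdots\circ F_n(B(e^{nT}y,R))$. Cover the last ball by $C(R/\rho_0)^d$ balls of radius $\rho_0$, and apply the construction successively to $F_n,\ldots,F_1$. Each map is independent of the cover to which it is applied, so the final cover has expected cost at most $Ce^{-\sigma nT}$. The image under $W$ of any ball of radius $\rho\le1$ thus has a cover of expected cost at most $C\rho^\sigma$.

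Since $\dim A<\sigma$, the set $A$ can be covered by balls with $\sum\rho_i^\sigma$ arbitrarily small. Hence $W(A)$ almost surely has covers of arbitrarily small cost, and $\dim W(A)\le q$.

\emph{Lower bound.} Let $S(q)<\sigma<\dim A$. By Frostman's lemma \cite[Ch.~8]{Ma}, a compact subset of $A$ carries a probability measure $\nu$ of finite $\sigma$-energy. We shall select the points of this subset whose Jacobians are typical under the weight \eqref{eMart}. Along their orbits the nonlinearity can be controlled.

Given $K\ge1$, call a diffeomorphism $g$ of $\R^d$ \emph{admissible} if $g(0)=0$ and $U=Dg(0)$ satisfies
\[
\|U\|^2\|U^{-1}\|\le\tfrac12,\qquad\|U^{-1}\|\le K,\qquad\sup_{|v|\le1}\|D^2g(v)\|\le K.
\]
Put $\eta=1/(8K^2)$ and $\eta'=\eta/(2K)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lDist}
(i) If $g$ is admissible and $|v|\ge\eta$, then $|g(v)|\ge\eta'$.

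(ii) If $G$ is a composition of any number of admissible maps, then
\[
\int_{|v|<\eta}|G(v)|^{-q}\,dv\le\frac{C}{\omega_q(DG(0))},
\]
where $C$ depends only on $d$ and $q$.
\end{lemma}

For a single block, factor $D\Phi_T(0)=OU$ as in section \ref{sAverages} and define
\begin{align}\label{eg}
g(v)=O^{-1}\big(\Phi_T(v)-\Phi_T(0)\big),\qquad\text{so that}\quad Dg(0)=U.
\end{align}

\begin{lemma}\label{lDens}
For fixed $T$ and $K$, the law of $g(v)$ has a density on the annulus $\eta'\le|\cdot|\le\eta$ which is bounded uniformly in $v\in\R^d$.
\end{lemma}

Say that the block is \emph{good} if it is tame at $0$, the map $g$ is admissible, and $\psi_q(U)\ge H$. We claim that $T$, $K$ and $H>0$ can be chosen so that the probability $w$ of a good block satisfies
\begin{align}\label{ewH}
wH\ge e^{-\sigma T}.
\end{align}
Let $\widetilde\Prob$ be the probability measure whose density is \eqref{eMart} at $u=T$. By Girsanov's theorem, $X$ acquires under $\widetilde\Prob$ the drift $\gamma O_u\operatorname{diag}(\theta_i)O_u^{-1}$, where $O_u$ is the rotation factor of $Y_u$. This drift is a symmetric matrix with eigenvalues in $[0,\gamma]$. The drift in \eqref{eTop} is then at most $\lambda+\gamma^2=\gamma^2d/2$, and so is the drift in \eqref{eBottom}. Apply this to the basis vectors. For any $\eps>0$, with $\widetilde\Prob$-probability tending to one as $T\to\infty$,
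\[
\|U\|^2\|U^{-1}\|=e^{-T}\|Y_T\|^2\|Y_T^{-1}\|\le\exp\big[(-1+\tfrac32d\gamma^2+\eps)T\big].
\]
By \eqref{eBunch} this is below $1/2$ when $\eps$ is small and $T$ is large.

Under $\widetilde\Prob$ the variable $\log\psi_q(U)$ is Gaussian with variance $O(T)$. So there is a number $H=H(T)$ for which $H\le\psi_q(U)\le He^{\eps T}$ with $\widetilde\Prob$-probability tending to one. Take $\eps<\sigma-S(q)$, then $T$ large, and then $K$ large. With $\widetilde\Prob$-probability at least $1/2$ the block is good and $\psi_q(U)\le He^{\eps T}$. Hence $1/2\le e^{(S(q)+\eps)T}Hw$, which gives \eqref{ewH}. An admissible map has $\|U\|\le1/2$, so necessarily $H\le2^{-q}<1$.

We now test the orbit of $y$ in a moving frame. Put $O_n=1$, factor $DF_j(z_j)O_j=O_{j-1}U_j$, and set
\[
g_j(v)=O_{j-1}^{-1}\big(F_j(z_j+O_jv)-z_{j-1}\big).
\]
This is the map \eqref{eg} of block $j$ after the transformation \eqref{eSym} with $z=z_j$ and $O=O_j$. Block $j$ passes if the transformed block is good. By \eqref{eSym}, the transformed block has the law of $\Phi$ and is independent of $\F_j$. These are therefore tests in the sense of section \ref{sTear}, with $w_j=w$ and $\kappa=\sigma$.

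The main estimate is that, for $x\ne y$ in the support of $\nu$,
\begin{align}\label{eEnergy}
\E\Big[Z_n(x)Z_n(y)\min\big(|W_{nT}(x)-W_{nT}(y)|^{-q},\,H^{-n}\big)\Big]\le C(wH)^{-m}\le C'|x-y|^{-\sigma},
\end{align}
where $m=m(x,y)$ and the constants do not depend on $n$. The second inequality follows from \eqref{ewH}. If $m\ge n$ the first is immediate, because $Z_n(y)\le w^{-n}$.

Suppose that $m<n$. Let $O_j$ and $g_j$ refer to the orbit of $x$, and put
\[
v_j=O_j^{-1}\big(z_j(y)-z_j(x)\big).
\]
Then $v_{j-1}=g_j(v_j)$ and $|v_0|=|W_{nT}(x)-W_{nT}(y)|$. If all tests pass, \eqref{eOrbit} gives $|v_m|>1>\eta$. The event $|v_0|\ge\eta$ contributes at most $\eta^{-q}w^{-m}$ to \eqref{eEnergy}, by the argument leading to \eqref{eSecond}. Otherwise there is an $l\in\{1,\ldots,m\}$ with $|v_l|\ge\eta>|v_{l-1}|$, and by Lemma \ref{lDist}(i),
\begin{align}\label{eAnnulus}
\eta'\le|v_{l-1}|<\eta.
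\end{align}
To bound the contribution of a given $l$, we keep only the condition \eqref{eAnnulus}, the tests for $x$ in the blocks other than $l$, and the tests for $y$ in the blocks $j>m$. We then average in three steps.

First, the transformed blocks $1,\ldots,l-1$ are independent of $\F_{l-1}$. Hence
\[
\E\big[\,|v_0|^{-q}\,1_{\{\text{blocks }1,\ldots,l-1\text{ pass for }x\}}\,\big|\,\F_{l-1}\big]=f(v_{l-1})
\]
for the non-random function $f(v)$ obtained by replacing $v_0$ with $g_1\circ\cdots\circ g_{l-1}(v)$ and taking the expectation. When these blocks pass,
\[
\omega_q(U_1\cdots U_{l-1})\ge\psi_q(U_1)\cdots\psi_q(U_{l-1})\ge H^{l-1}.
\]
Lemma \ref{lDist}(ii) and Fubini's theorem give $\int_{|v|<\eta}f(v)\,dv\le C(w/H)^{l-1}$.

Second, $v_l$ is $\F_l$-measurable and $g_l$ is independent of $\F_l$. By Lemma \ref{lDens}, the conditional mean given $\F_l$ of $f(v_{l-1})$, restricted to \eqref{eAnnulus}, is at most $C(w/H)^{l-1}$.

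Third, the remaining tests are $\F_l$-measurable, and they all pass with probability $w^{m-l}w^{2(n-m)}$.

Multiplying these factors and dividing by $w^{2n}$, we find that $l$ contributes at most $Cw^{-m-1}H^{1-l}$. Since $H<1$ and $w$ is fixed, summation over $l\le m$ proves \eqref{eEnergy}.

Now apply Lemma \ref{lSelect} with
\[
J_n=\iint\min\big(|W_{nT}(x)-W_{nT}(y)|^{-q},\,H^{-n}\big)\,d\mu_n(x)\,d\mu_n(y).
\]
With positive probability, $\mu_n\to\mu\ne0$ along a subsequence on which $J_n$ is bounded. We have $H^{-n}\to\infty$, and $W_{nT}\to W$ uniformly on the support of $\nu$. We may thus replace $H^{-n}$ by any fixed cutoff, pass to the limit, and then remove the cutoff. The result is
\[
\iint|W(x)-W(y)|^{-q}\,d\mu(x)\,d\mu(y)<\infty.
\]
The image under $W$ of the support of $\nu$ therefore has dimension at least $q$ with positive probability, and hence almost surely. This proves Theorem \ref{t2}.

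\head{Conclusions}\label{sConclusions}
The matrix ensemble \eqref{eProduct} is the Jacobian, at every resolution, of the scale invariant cascade of maps \eqref{eWarp}. The cascade defines a probability distribution on the homeomorphisms of $\R^d$ precisely for $\gamma\le\gamma_c$, which means $\gamma\le1/2$ for images and $\gamma\le0.3789\ldots$ for volumes. The threshold, the H\"older exponent and the distortion of dimension are all determined by the one-point matrix distribution, although the map itself depends on the whole covariance $b$. The non-commutativity of the product shows in the $d-1$ corners of \eqref{eS}, at each of which one more singular value comes into play. For $\gamma^2\ge2/(3d-4)$ we have obtained only a lower bound on the dimension of the tears, and its exact value remains open.

\newpage

\head{Appendix}
\emph{Proof of Lemma \ref{lDist}.} (i) On the sphere $|v|=\eta$, Taylor's formula gives $|g(v)|\ge\eta/K-K\eta^2>\eta'$. The ball $B(0,\eta')$ is connected, contains $g(0)$ and misses the boundary of $g(B(0,\eta))$. It is therefore contained in the image of the open ball $B(0,\eta)$, and the claim follows because $g$ is injective.

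(ii) Number the maps in the order in which they act, $G=g_M\circ\cdots\circ g_1$, with $U_i=Dg_i(0)$. Put $L_i=U_i\cdots U_1$ and $L_0=1$. Admissibility implies
\[
\|L_i\|\le2^{-i},\qquad\|L_i\|^2\|L_i^{-1}\|\le2^{-i}.
\]
For $|v|<\eta$ let $x_i=g_i\circ\cdots\circ g_1(v)$ and $u_i=L_i^{-1}x_i$. As long as $|x_i|\le1$,
\[
|u_{i+1}-u_i|=\big|L_i^{-1}U_{i+1}^{-1}\big(g_{i+1}(x_i)-U_{i+1}x_i\big)\big|\le K^2\,2^{-i}|u_i|^2.
\]
Since $8K^2\eta=1$, induction gives $|u_i|\le2\eta$ and $|x_i|\le2^{1-i}\eta$ for all $i$. Consequently
\[
Dg_{i+1}(x_i)=U_{i+1}(1+E_i),\qquad\|E_i\|\le K^2|x_i|\le2^{-i-2}.
\]
The map $v\mapsto u_M=L_M^{-1}G(v)$ is injective and sends $B(0,\eta)$ into the unit ball. Its Jacobi determinant is $\prod_i\det(1+E_i)\ge2^{-d}$. Therefore
\[
\int_{|v|<\eta}|G(v)|^{-q}\,dv\le2^d\int_{|u|\le1}|L_Mu|^{-q}\,du\le\frac C{\omega_q(L_M)}.
\]
The last step is Falconer's inequality \cite[Lemma 2.2]{Fa}, which holds for every invertible matrix and every non-integer $q\in(0,d)$. \qed

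\emph{Proof of Lemma \ref{lDens}.} Let $\Phi$ solve \eqref{eOU} for all $u\ge0$, let $O_u$ be the rotation factor of $Y_u$, and put $v_u=O_u^{-1}(\Phi_u(v)-\Phi_u(0))$. Then $g(v)=v_T$. The field
\[
\widetilde V(x,du)=O_u^{-1}\,V\big(\Phi_u(0)+O_ux,\,du\big)
\]
has the same non-random covariation as $V$, and hence the same law. Its derivative at the origin is $d\widetilde X=O^{-1}dX\,O$.

If $Y=OU$, the rotation factor of $O(1+E)U$ is $O$ times the rotation factor of $1+E$. It\^o's formula therefore gives
\[
dO=O\big(\gamma\,\Lambda(d\widetilde X)+c\,du\big),
\]
where $\Lambda$ is a fixed linear map on matrices and $c$ is a constant matrix. Thus $v_u$ solves an autonomous equation
\[
dv=\gamma\big[\widetilde V(v,du)-\widetilde V(0,du)-\Lambda(d\widetilde X)v\big]+a(v)\,du
\]
with a smooth drift $a$ and a smooth diffusion matrix.

This diffusion is non-degenerate away from the origin. Indeed, the variance of the bracket in a direction $\xi$ is a positive multiple of
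\[
\sum_j\int\big|\xi_j(e^{ik\cdot v}-1)-i\,k\cdot\zeta_j\big|^2\,\hat b(k)\,dk,
\]
where the real vectors $\zeta_j$ depend only on $\xi$ and $v$. The Fourier transform $\hat b$ is non-negative, and it is positive on some open set. For $v\ne0$ the function $e^{ik\cdot v}-1$ is not linear in $k$ on any open set. Hence the variance vanishes only if $\xi=0$.

The law of $v_u$ is consequently a distributional solution, on $(0,\infty)\times(\R^d\setminus\{0\})$, of a Fokker--Planck equation with smooth coefficients which is locally uniformly parabolic. By interior regularity such a solution is a smooth function. Its maximum on a compact set is bounded by a constant times its integral over a slightly larger compact set, with a constant that depends only on the equation and the two sets. The total mass at each time is at most one, so the bound at $u=T$ on the annulus is independent of the starting point. \qed

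\begin{thebibliography}{99}

\bibitem{JLJN}
A. D. Jackson, B. Lautrup, P. Johansen and M. Nielsen, {\em Products of random matrices}, Phys.\ Rev.\ E {\bf66} (2002) 066124.

\bibitem{NJJLH}
M. Nielsen, P. Johansen, A. D. Jackson, B. Lautrup and S. Hauberg, {\em Brownian warps for non-rigid registration}, J.\ Math.\ Imaging Vision {\bf31} (2008) 221.

\bibitem{LJ}
Y. Le Jan, {\em On isotropic Brownian motions}, Z.\ Wahrsch.\ Verw.\ Gebiete {\bf70} (1985) 609.

\bibitem{BH}
P. Baxendale and T. E. Harris, {\em Isotropic stochastic flows}, Ann.\ Probab.\ {\bf14} (1986) 1155.

\bibitem{Ka}
J.-P. Kahane, {\em Sur le chaos multiplicatif}, Ann.\ Sci.\ Math.\ Qu\'ebec {\bf9} (1985) 105.

\bibitem{BS}
I. Benjamini and O. Schramm, {\em KPZ in one dimensional random geometry of multiplicative cascades}, Commun.\ Math.\ Phys.\ {\bf289} (2009) 653.

\bibitem{DS}
B. Duplantier and S. Sheffield, {\em Liouville quantum gravity and KPZ}, Invent.\ Math.\ {\bf185} (2011) 333.

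\bibitem{RV}
R. Rhodes and V. Vargas, {\em KPZ formula for log-infinitely divisible multifractal random measures}, ESAIM Probab.\ Stat.\ {\bf15} (2011) 358.

\bibitem{RV2}
R. Rhodes and V. Vargas, {\em Optimal transport for multifractal random measures. Applications}, arXiv:1009.0133.

\bibitem{AJKS}
K. Astala, P. Jones, A. Kupiainen and E. Saksman, {\em Random conformal weldings}, Acta Math.\ {\bf207} (2011) 203.

\bibitem{CRV}
L. Chevillard, R. Rhodes and V. Vargas, {\em Gaussian multiplicative chaos for symmetric isotropic matrices}, arXiv:1207.1582.

\bibitem{MOW}
P. S. Morfe, F. Otto and C. Wagner, {\em A critical drift-diffusion equation: intermittent behavior via geometric Brownian motion on $SL(n)$}, arXiv:2511.15473.

\bibitem{Ne}
C. M. Newman, {\em The distribution of Lyapunov exponents: exact results for random matrices}, Commun.\ Math.\ Phys.\ {\bf103} (1986) 121.

\bibitem{DO}
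A. Douady and J. Oesterl\'e, {\em Dimension de Hausdorff des attracteurs}, C.\ R.\ Acad.\ Sci.\ Paris {\bf290} (1980) 1135.

\bibitem{Fa}
K. J. Falconer, {\em The Hausdorff dimension of self-affine fractals}, Math.\ Proc.\ Cambridge Philos.\ Soc.\ {\bf103} (1988) 339.

\bibitem{JPS}
T. Jordan, M. Pollicott and K. Simon, {\em Hausdorff dimension for randomly perturbed self affine attractors}, Commun.\ Math.\ Phys.\ {\bf270} (2007) 519.

\bibitem{Ku}
H. Kunita, {\em Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{BD}
H. van Bargen and G. Dimitroff, {\em Isotropic Ornstein--Uhlenbeck flows}, Stochastic Process.\ Appl.\ {\bf119} (2009) 2166.

\bibitem{Ma}
P. Mattila, {\em Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\end{thebibliography}
\end{document}
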